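# THE SCF ITERATION SOLVES THE UNDERSAMPLED PROCRUSTES PROBLEM FROM ALMOST EVERY START

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-consistent field (SCF) iteration of Zhang, Yang, Shen, and Ying minimizes $\|CX-D\|_F^2$ over $n\times\ell$ matrices with orthonormal columns through a sequence of symmetric eigenvalue problems. We ask when it reaches the global minimum. In exact arithmetic, we prove that it does so whenever $\operatorname{rank}(C)\le n-\ell$ and the range of the start meets the row space of $C$ only in zero. No eigenvalue gap is needed, and the bound $n-\ell$ cannot be raised. With constants depending on the data, the iteration has an initial phase of length logarithmic in the reciprocal of the smallest angle between these two spaces. The objective error then decays linearly if strict complementarity holds, and otherwise as $O(k^{-2})$, where the exponent is exact. We also prove $O(1/k)$ relative error bounds with explicit constants in two settings: any trust-region subproblem started in a suitable hemisphere, and a safeguarded iteration for the undersampled problem from any start.

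**Key words.** Procrustes problem, nonlinear eigenvalue problem, self-consistent field iteration, global minimizer

**AMS subject classifications.** 65F15, 65H17, 90C26

## 1. Introduction.

For $C\in\mathbb R^{m\times n}$ and $D\in\mathbb R^{m\times\ell}$ with $n>\ell$, the unbalanced Procrustes problem on the Stiefel manifold $\mathbb O^{n\times\ell}=\{X:X^{\rm T}X=I_\ell\}$ is
$$\min_{X\in\mathbb O^{n\times\ell}}\|CX-D\|_F^2. \tag{1.1}$$
Up to an additive constant, it is the case $A=C^{\rm T}C$, $B=-C^{\rm T}D$ of
$$f_*:=\min_{X\in\mathbb O^{n\times\ell}}\big\{f(X):=\operatorname{trace}(X^{\rm T}AX)+2\operatorname{trace}(X^{\rm T}B)\big\}. \tag{1.2}$$

Zhang, Yang, Shen, and Ying [16] showed that a global minimizer is an eigenbasis for the $\ell$ smallest eigenvalues of
$$E(X):=A+XB^{\rm T}+BX^{\rm T},$$
and they built a self-consistent field (SCF) iteration on this fact. In their experiments it often found better points than general manifold solvers. Since (1.1) is NP-hard [15], it cannot be expected to find the best point efficiently in all cases. It is natural to ask on which problems, and from which starts, it does find the best point.

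We answer this question for problems that are *undersampled* in the following sense:
$$A\succcurlyeq0,\qquad B\ne0,\qquad \mathcal N:=\ker A\cap\ker B^{\rm T}\ \text{ has dimension at least }\ell. \tag{U}$$
For (1.1) we have $\mathcal N=\ker C$, so the dimension condition reads $\operatorname{rank}(C)\le n-\ell$. The excluded case $B=0$ is solved by one SCF step. Condition (U) is typical of orthogonal least squares regression (OLSR) [18], where there are more features than samples. All nine datasets in [16, Table 1] have $n-m>\ell$.

The existing theory of SCF concerns necessary conditions and local behavior. Accumulation points are studied in [16] and, for a wide class of objectives, in [10]. Lu and Li [12] determine the local rate of convergence, and [13] treats accelerated variants. These results do not assert that the limit is a global minimizer. Moreover, the convergence theorems for the iterates in [12, 16] assume a gap after the $\ell$th eigenvalue. We shall see that for the nine datasets this gap is zero at every $X$.

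For methods other than SCF, more is known. Under (U), problem (1.2) has an exact convex relaxation, so it can be solved by convex programming; see [5, Theorem 2]. Chen, Cheng, and Holtz [5] obtain global minimizers with a subspace method that keeps the lowest eigenvectors of $A$ in its search space. Many first-order methods avoid strict saddle points outside an unspecified null set of starts [9]. That argument needs a smooth iteration map, whereas the SCF map can be multivalued. For $\ell=1$, gradient methods find the global minimizer under a sign condition on the start [3, 4].

Our contributions are as follows.

(i) Under (U), the unmodified SCF iteration reaches the global minimum from every start satisfying an explicit rank condition. We bound its initial phase and determine its order of convergence, with constants that depend on $A$ and $B$ (Theorem 4.3). After zero padding, the result also covers every problem that satisfies the sufficient condition for global optimality in [17] (Corollary 4.4).

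(ii) We give $O(1/k)$ bounds on the relative error that involve neither the dimensions nor $\|A\|$. They hold for $\ell=1$ with any symmetric $A$ and a start in a suitable hemisphere (Theorem 5.1), and for a safeguarded iteration under (U) with any $\ell$ and any start (Theorem 5.2).

(iii) We show that neither the dimension in (U) nor the rank required of the start can be lowered by one.

Section 2 studies the set of minimizers, and section 3 describes one SCF step. Section 4 proves the main theorem, and section 5 gives the explicit bounds. Examples are in section 6 and concluding remarks in section 7.

**Notation.** Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $\theta_1=\lambda_1(A)$. We write $\mathcal R(\cdot)$ for the range, $\langle\cdot,\cdot\rangle$ for the trace inner product, and ${}^\dagger$ for the pseudoinverse. The orthogonal projector onto $\mathcal N$ is $P$. We set
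$$\varepsilon(X)=f(X)-f_*,\qquad g(X)=\sum_{i=1}^\ell\lambda_i(E(X)),\qquad M(X)=-X^{\rm T}B.$$
We call $X$ *aligned* if $M(X)$ is symmetric positive semidefinite. The letter $c$ and the constants in $O(\cdot)$ are positive, may change from line to line, and depend only on $A$ and $B$. In particular, they do not depend on the start. Condition (U) is assumed unless we state otherwise.

## 2. Optimality conditions.

For $X\in\mathbb O^{n\times\ell}$ define
$$\Lambda(X)=-X^{\rm T}AX-\tfrac12(X^{\rm T}B+B^{\rm T}X),\qquad R(X)=AX+B+X\Lambda(X).$$
The Riemannian gradient of $f$ is $2R(X)$. If $X+H$ also lies in $\mathbb O^{n\times\ell}$, then $X^{\rm T}H+H^{\rm T}X=-H^{\rm T}H$, and hence
$$f(X+H)-f(X)=2\langle R(X),H\rangle+\operatorname{trace}(H^{\rm T}AH)+\operatorname{trace}(H\Lambda(X)H^{\rm T}). \tag{2.1}$$

### 2.1. Global optimality conditions.

The first assertion of the next lemma is the known convex relaxation [5].

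**LEMMA 2.1.** *We have $f_*=\min_{\|W\|_2\le1}f(W)<0$. There are $W_*$ with $PW_*=0$ and $\Lambda_*\succcurlyeq0$ such that*
$$AW_*+B+W_*\Lambda_*=0,\qquad S_*:=I-W_*^{\rm T}W_*\succcurlyeq0,\qquad S_*\Lambda_*=0. \tag{2.2}$$
*For all $X\in\mathbb O^{n\times\ell}$,*
$$\|(I-P)X-W_*\|_F+\|PX\Lambda_*\|_F+\|\Lambda(X)-\Lambda_*\|_F=O\big(\sqrt{\varepsilon(X)}\big). \tag{2.3}$$
*In particular, $W_*$ and $\Lambda_*$ are unique.*

*Proof.* We have $f(W)=f((I-P)W)$ for all $W$. If $PW=0$ and $\|W\|_2\le1$, then by (U) there is an $N$ with columns in $\mathcal N$ and $N^{\rm T}N=I-W^{\rm T}W$. Then $W+N\in\mathbb O^{n\times\ell}$, so the two minima agree. They are negative because $f(-tB)<0$ for small $t>0$. Equations (2.2) are the KKT conditions of the convex problem, for which $W=0$ is a Slater point.

Complete $W_*$ to $X_*=W_*+N_*$ as above. From $S_*\Lambda_*=0$ we get $N_*\Lambda_*=0$, so $\Lambda(X_*)=\Lambda_*$ and $R(X_*)=0$. Let $H=X-X_*$ and $\varepsilon=\varepsilon(X)$. By (2.1), both $AH$ and $H\Lambda_*$ are $O(\sqrt\varepsilon)$. This bounds $PX\Lambda_*=PH\Lambda_*$. Since $X_*^{\rm T}H=-H^{\rm T}X$, we also have
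$$B^{\rm T}H=-X_*^{\rm T}AH+(H\Lambda_*)^{\rm T}X=O(\sqrt\varepsilon).$$
The map $\boldsymbol h\mapsto(A\boldsymbol h,B^{\rm T}\boldsymbol h)$ is injective on $\mathcal N^\perp$, so $(I-P)H=O(\sqrt\varepsilon)$. Finally, $\Lambda(X)$ is a polynomial in $(I-P)X$. ∎

We say that *strict complementarity* holds if
$$\operatorname{rank}(S_*)+\operatorname{rank}(\Lambda_*)=\ell. \tag{2.4}$$

### 2.2. A gradient inequality near the minimizers.

The minimizers are in general not isolated. The following lemma takes the place of a definite Hessian. For the trust-region subproblem, the same two exponents were found by Jiang and Li [7].

**LEMMA 2.2.** *There is an $\bar\varepsilon>0$ such that $\varepsilon(X)\le\bar\varepsilon$ implies $\|R(X)\|_F\ge c\,\varepsilon(X)^{3/4}$. Under (2.4), the exponent $3/4$ can be replaced by $1/2$.*

*Proof.* Drop the argument $X$, and put $W=(I-P)X$, $H=W-W_*$, and $S=X^{\rm T}PX=I-W^{\rm T}W$. We have $W^{\rm T}H+H^{\rm T}W=S_*-S+H^{\rm T}H$. Convexity of $f$ therefore gives
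$$\varepsilon\le2\langle AW+B,H\rangle=2\langle R,H\rangle+\operatorname{trace}(\Lambda(S-S_*))-\operatorname{trace}(H\Lambda H^{\rm T}). \tag{2.5}$$
By (2.3), $H$ and $S-S_*$ are $O(\sqrt\varepsilon)$, and $\Lambda\succcurlyeq-O(\sqrt\varepsilon)I$. So the last term contributes at most $O(\varepsilon^{3/2})$.

Let $s=\operatorname{rank}(S_*)$, and let $\Pi$ be the spectral projector of $S$ for its $\ell-s$ smallest eigenvalues. For small $\varepsilon$, Weyl's inequality gives $S\Pi=O(\sqrt\varepsilon)$ and $S\succcurlyeq c(I-\Pi)$. Since $PR=PX\Lambda$, we have $\|S^{1/2}\Lambda\|_F\le\|R\|_F$. It follows that
$$\Lambda-\Pi\Lambda\Pi=O(\|R\|_F),\qquad \operatorname{trace}(\Lambda\Pi S\Pi)\le\|R\|_F\sqrt{\operatorname{trace}(S\Pi)}.$$
Next, $S_*\Pi=O(\sqrt\varepsilon)$, so the positive semidefinite matrix $\Pi S_*\Pi=(S_*\Pi)^{\rm T}S_*^\dagger(S_*\Pi)$ is $O(\varepsilon)$. Hence $-\operatorname{trace}(\Lambda\Pi S_*\Pi)\le O(\varepsilon^{3/2})$. Inserting these bounds in (2.5), we obtain
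$$\varepsilon\le O(\|R\|_F)\Big(\sqrt\varepsilon+\sqrt{\operatorname{trace}(S\Pi)}\Big)+O(\varepsilon^{3/2}).$$
The first claim follows from $\operatorname{trace}(S\Pi)=O(\sqrt\varepsilon)$.

Under (2.4), the projector $\Lambda_*\Lambda_*^\dagger$ has rank $\ell-s$. Ky Fan's principle and (2.3) then give $\operatorname{trace}(S\Pi)\le\|PX\Lambda_*\Lambda_*^\dagger\|_F^2=O(\varepsilon)$, which proves the second claim. ∎

## 3. The SCF iteration and the null space.

We recall the iteration. Where a choice is not unique, any choice is allowed.

---

**Algorithm 3.1** The SCF iteration of [16].

Given $X_0\in\mathbb O^{n\times\ell}$, for $k=1,2,\dots$:

1. Let $\widehat X_k$ be an orthonormal eigenbasis for the $\ell$ smallest eigenvalues of $E(X_{k-1})$.
2. Set $X_k=-\widehat X_kQ$, where $Q$ is an orthogonal polar factor of $\widehat X_k^{\rm T}B$.

---

Line 2 minimizes $f$ over the orthonormal bases of $\mathcal R(\widehat X_k)$. By [16, Proposition 4.1 and its proof], each $X_k$ with $k\ge1$ is aligned, and
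$$f_*\le f(X_k)\le g(X_{k-1})\le f(X_{k-1}). \tag{3.1}$$

### 3.1. The inertia of $E(X)$.

Let $r=\operatorname{rank}(B)$. The quadratic form of $E(X)$ is nonnegative on $\ker B^{\rm T}$ and zero on $\mathcal N$. Thus, for every $X$,
$$\lambda_{\dim\mathcal N}(E(X))\le0\le\lambda_{r+1}(E(X)). \tag{3.2}$$
In particular, $g(X)$ is the sum of the negative eigenvalues of $E(X)$.

In OLSR the columns of $D$ sum to zero [16, (6.5)], so $r<\ell$. If also $\dim\mathcal N>\ell$, then (3.2) gives $\lambda_\ell(E(X))=\lambda_{\ell+1}(E(X))=0$ for all $X$. This is the vanishing gap mentioned in section 1.

Let $U\in\mathbb O^{\ell\times r}$ be a basis of $\mathcal R(B^{\rm T})$, and define
$$\sigma(X):=\sigma_{\min}(PXU).$$
We call a start *admissible* if $\sigma(X_0)>0$. This holds when $PX_0$ has full column rank, and therefore for almost every $X_0$. For (1.1), $\sigma(X_0)$ is at least the sine of the smallest angle between $\mathcal R(X_0)$ and $\mathcal R(C^{\rm T})$.

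**LEMMA 3.1.** *If $\sigma=\sigma(X)>0$, then $\lambda_r(E(X))\le-c\sigma^2$ and $\ker E(X)\subseteq\mathcal N$.*

*Proof.* Write $E=E(X)$, $B_1=BU$, and $Z=PXU(U^{\rm T}X^{\rm T}PXU)^{-1}$. Then $\|Z\|_2=1/\sigma$, $EZ=B_1$, and $Z^{\rm T}EZ=0$. For $t=1/(\|A\|_2+2\|B\|_2)$,
$$(Z-tB_1)^{\rm T}E(Z-tB_1)=-2tB_1^{\rm T}B_1+t^2B_1^{\rm T}EB_1\preccurlyeq-tB_1^{\rm T}B_1.$$
Since $\|Z-tB_1\|_2\le2/\sigma$, the Courant–Fischer theorem gives the first claim. If $E\boldsymbol v=0$, then $B_1^{\rm T}\boldsymbol v=Z^{\rm T}E\boldsymbol v=0$. Hence $\boldsymbol v^{\rm T}A\boldsymbol v=0$ and $\boldsymbol v\in\mathcal N$. ∎

### 3.2. One step of the iteration.

We use the abbreviations
$$N_k=PX_k,\quad M_k=M(X_k),\quad G_k=-X_k^{\rm T}E(X_{k-1})X_k,\quad \Gamma_k=X_{k-1}^{\rm T}X_k,$$
together with $d_k=\|X_k-X_{k-1}\|_F$, $\sigma_k=\sigma(X_k)$, and $\varepsilon_k=\varepsilon(X_k)$. The eigenvalue equation, and its product with $X_k^{\rm T}$, read
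$$AX_k+B\Gamma_k=X_{k-1}M_k-X_kG_k,\qquad G_k=M_k\Gamma_k+\Gamma_k^{\rm T}M_k-X_k^{\rm T}AX_k. \tag{3.3}$$

**PROPOSITION 3.2.** *Let $r=\ell$ and let $X_0$ be admissible. For all $k\ge1$, the matrices $M_k$ and $G_k$ are positive definite, and*
$$N_kG_k=N_{k-1}M_k, \tag{3.4}$$
$$\sigma_k\ge c\,\lambda_1(M_k)\,\sigma_{k-1},\qquad \lambda_1(M_k)\ge c\,\sigma_{k-1}^2, \tag{3.5}$$
$$f(X_{k-1})-f(X_k)\ge\lambda_1(M_k)\,d_k^2, \tag{3.6}$$
$$R(X_k)=O(d_k),\qquad G_k=M_k+\Lambda(X_k)+O(d_k). \tag{3.7}$$

*Proof.* Multiplying the first equation of (3.3) by $P$ gives (3.4). Suppose that $\sigma_{k-1}>0$. Lemma 3.1 gives $G_k\succcurlyeq c\sigma_{k-1}^2I$. Evaluating the second equation of (3.3) on the lowest eigenvector of $M_k$ gives $\lambda_1(G_k)\le2\lambda_1(M_k)$. The same equation gives $\|G_k\|_2\le2\|B\|_2$. Together with (3.4), these facts prove (3.5). Hence $\sigma_k>0$ for all $k$ by induction.

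Inequality (3.6) follows from (3.1) and
$$g(X_{k-1})-f(X_k)=2\operatorname{trace}(M_k(I-\Gamma_k))=\|(X_k-X_{k-1})M_k^{1/2}\|_F^2.$$
Since $X_k$ is aligned, we have $\Lambda(X_k)=M_k-X_k^{\rm T}AX_k$ and $R(X_k)=(I-X_kX_k^{\rm T})(AX_k+B)$. Now (3.7) follows from (3.3) and $\|I-\Gamma_k\|_F\le d_k$. ∎

Equations (3.4) and (3.7) explain the main result. Near a fixed point, each step multiplies the null space component by approximately $M(M+\Lambda)^{-1}$. Unless $\Lambda\succcurlyeq0$, this matrix expands some direction, and $N_k$ cannot grow for long because $\|N_k\|_2\le1$.

The case $r<\ell$ reduces exactly to the case $r=\ell$.

**PROPOSITION 3.3.** *Let $X_0$ be admissible. Then $\{X_kU\}$ is the SCF sequence for the data $(A,BU)$, and it has the same objective values as $\{X_k\}$ for $k\ge1$. The two problems have the same minimum, and (2.4) holds for one if and only if it holds for the other.*

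*Proof.* After a fixed rotation of the columns, assume that $B=[B_1,0]$ and $U=[I_r,0]^{\rm T}$. Then $E(X)$ depends only on $XU$.

Suppose that $\sigma_{k-1}>0$. By (3.2) and Lemma 3.1, $\mathcal R(X_k)=\mathcal E\oplus\mathcal Z$, where $\mathcal E$ is the $r$-dimensional negative eigenspace of $E(X_{k-1})$ and $\mathcal Z\subseteq\mathcal N$ is orthogonal to $\mathcal E$. Since $\mathcal E\cap\ker B^{\rm T}=\{0\}$, we have $\mathcal R(X_k)\cap\ker B^{\rm T}=\mathcal Z$.

Symmetry of $X_k^{\rm T}B$ puts the last $\ell-r$ columns of $X_k$ in $\ker B^{\rm T}$. They therefore span $\mathcal Z$ and contribute nothing to $f$. The first $r$ columns form the aligned basis of $\mathcal E$, which is the SCF step for $(A,B_1)$. Proposition 3.2 for these data gives $\sigma_k>0$, and the induction continues.

Finally, if $(W_*,\Lambda_*)$ solves (2.2) for $(A,B_1)$, then $([W_*,0],\operatorname{diag}(\Lambda_*,0))$ solves it for $(A,B)$, with $S_*$ replaced by $\operatorname{diag}(S_*,I)$. This proves the last assertion. ∎

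## 4. Convergence analysis.

In the next two lemmas, $r=\ell$ and the start is admissible. The first bounds the length of all trajectories at once. Its second part adapts a standard argument for descent methods [1, 8].

We use Łojasiewicz's gradient inequality [11]. On the compact manifold $\mathbb O^{n\times\ell}$ it takes the following form: the set $\mathcal V$ of critical values of $f$ is finite, and for some $\vartheta\in[1/2,1)$,
$$\|R(X)\|_F\ge c\operatorname{dist}(f(X),\mathcal V)^\vartheta\qquad\text{for all }X\in\mathbb O^{n\times\ell}. \tag{4.1}$$

**LEMMA 4.1.** *There are constants $\gamma,L>0$, depending only on $A$ and $B$, such that*

(i) *every aligned $X$ with $f(X)-g(X)\le\gamma$ has $M(X)\succcurlyeq\gamma I$;*

(ii) *$M_k\succcurlyeq\gamma I$ for all but at most $L$ indices $k\ge1$, and $\sum_kd_k\le L$.*

*Proof.* For (i), by compactness it suffices to show that $M=M(X)\succ0$ when $X$ is aligned and $f(X)=g(X)$. In that case $X$ is an eigenbasis for the $\ell$ smallest eigenvalues of $E(X)$. Thus $AX+B=X(M-G)$, where $G=2M-X^{\rm T}AX$, and $G\succcurlyeq0$ by (3.2). If $M\boldsymbol q=0$, then $\boldsymbol q^{\rm T}G\boldsymbol q=-\boldsymbol q^{\rm T}X^{\rm T}AX\boldsymbol q$. This forces $G\boldsymbol q=0$ and $AX\boldsymbol q=0$. Hence $B\boldsymbol q=0$, and so $\boldsymbol q=0$.

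For (ii), call $k$ *regular* if $M_k\succcurlyeq\gamma I$. At any other index, (i) and (3.1) give $f(X_k)-f(X_{k+1})>\gamma$. There are therefore $O(1)$ such indices, and each has $d_k\le2\sqrt\ell$.

Let $k$ be regular with $d_k>0$. By (2.1) and (3.7), $f(X_{k-1})-f(X_k)=O(d_k^2)$. For $s\in[f(X_k),f(X_{k-1})]$, it follows from (4.1) that
$$\operatorname{dist}(s,\mathcal V)^\vartheta\le\operatorname{dist}(f(X_k),\mathcal V)^\vartheta+O(d_k^{2\vartheta})=O(d_k).$$
Combining this with (3.6), we get
$$\int_{f(X_k)}^{f(X_{k-1})}\operatorname{dist}(s,\mathcal V)^{-\vartheta}\,ds\ge c\,d_k.$$
The integral over the whole range of $f$ is finite, so summing over $k$ completes the proof. ∎

From now on we fix $\bar\varepsilon\le\gamma$ as in Lemma 2.2. The second lemma bounds how long the iteration can stay near a nonoptimal point. The idea that an unstable direction must grow when the start contains every direction is familiar from subspace iteration, and it also underlies the global convergence argument in [6]. Here the multipliers vary with $k$ and do not commute, so we use an invariant cone.

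**LEMMA 4.2.** *There is an $\eta>0$, depending only on $A$ and $B$, with the following property. If the indices $a+1,\dots,b$ are regular, $d_{a+1}+\dots+d_b\le\eta$, and $\varepsilon_b\ge\bar\varepsilon$, then*
$$b-a=O\big(1+\log(1/\sigma_a)\big).$$

*Proof.* Apply (2.1) with $X=X_b$ and with $X+H$ a global minimizer. Since $\|H\|_F^2\le4\ell$,
$$\bar\varepsilon\le4\sqrt\ell\,\|R(X_b)\|_F+4\ell\max\{0,-\lambda_1(\Lambda(X_b))\}.$$
By (3.7), for small $\eta$ we obtain $\lambda_1(G_b-M_b)\le-\bar\varepsilon/(8\ell)$. The positive definite matrix
$$T=M_b^{-1/2}G_bM_b^{-1/2}$$
therefore has an eigenvalue at most $1-2\kappa$, where $\kappa=\bar\varepsilon/(16\ell\|B\|_2)$. Also $T=O(1)$.

Choose $\zeta\in[1-2\kappa,1-\kappa]$ at distance at least $\kappa/(2\ell)$ from every eigenvalue of $T$, and put $J=T^2-\zeta^2I$. All eigenvalues of $J$ have modulus at least $(\kappa/(2\ell))^2$, and at least one is negative. Moreover,
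$$TJT-\zeta^2J=J^2\succcurlyeq cI.$$

For $a<k\le b$ let $T_k=M_b^{-1/2}G_kM_k^{-1}M_b^{1/2}$. Regularity and (3.7) give $T_k=T+O(\eta)$. Thus, for sufficiently small $\eta$,
$$T_k^{\rm T}JT_k\succcurlyeq\zeta^2J. \tag{4.2}$$

Let $\boldsymbol v_b$ be a unit eigenvector of $J$ with a negative eigenvalue, and define $\boldsymbol v_{k-1}=T_k^{-1}\boldsymbol v_k$. By (4.2),
$$\boldsymbol v_a^{\rm T}J\boldsymbol v_a\le\zeta^{-2(b-a)}\boldsymbol v_b^{\rm T}J\boldsymbol v_b,\qquad\text{so}\qquad\|\boldsymbol v_a\|_2\ge c(1-\kappa)^{-(b-a)}.$$
On the other hand, (3.4) shows that $N_kM_b^{1/2}\boldsymbol v_k$ does not depend on $k$. Hence
$$\sigma_a\sqrt\gamma\,\|\boldsymbol v_a\|_2\le\|N_bM_b^{1/2}\boldsymbol v_b\|_2\le\|B\|_2^{1/2}.$$
Comparing the two bounds on $\|\boldsymbol v_a\|_2$ proves the lemma. ∎

**THEOREM 4.3.** *Assume (U). There are $c_0>0$ and $\rho\in(0,1)$, depending only on $A$ and $B$, such that the following holds. Let $\{X_k\}$ be generated by Algorithm 3.1 from an admissible start, and let*
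$$k_0=\big\lceil c_0\big(1+\log(1/\sigma(X_0))\big)\big\rceil.$$

(i) *For all $j\ge1$, $f(X_{k_0+j})-f_*\le c_0/j^2$. The sequence $\{X_kU\}$ converges. If $\operatorname{rank}(B)=\ell$, then $\{X_k\}$ converges to a global minimizer.*

(ii) *If (2.4) holds, then $f(X_{k_0+j})-f_*\le c_0\rho^j$ for all $j\ge1$.*

(iii) *If (2.4) fails, then $\sum_k\sqrt{f(X_k)-f_*}=\infty$. In particular, the error is not $O(k^{-p})$ for any $p>2$.*

*Proof.* By Proposition 3.3 we may assume that $r=\ell$. Lemma 4.1(ii) then shows that $\{X_k\}$ converges.

We first bound the initial phase. Suppose that $\varepsilon_{k_1}\ge\bar\varepsilon$. Mark an index $k\le k_1$ if it is not regular, or if the interval $(\sum_{j<k}d_j,\sum_{j\le k}d_j]$ contains a multiple of $\eta$. At most $L+L/\eta$ indices are marked. Each maximal run $a+1,\dots,b$ of unmarked indices satisfies the assumptions of Lemma 4.2.

Put $\omega_k=1+\log(1/\sigma_k)$. At a marked index, (3.5) gives $\omega_k=O(\omega_{k-1})$. Over an unmarked run, Lemma 4.2 and (3.5) give
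$$b-a=O(\omega_a),\qquad\omega_b\le\omega_a+O(b-a)=O(\omega_a).$$
There are $O(1)$ marked indices and runs, so $k_1=O(\omega_0)$. Hence $\varepsilon_{k_0}<\bar\varepsilon$ if $c_0$ is large enough.

For $k>k_0$ we have $f(X_k)-g(X_k)\le\varepsilon_k\le\gamma$, so $k$ is regular. By (3.6), (3.7), and Lemma 2.2,
$$\varepsilon_{k-1}-\varepsilon_k\ge\gamma d_k^2\ge c\|R(X_k)\|_F^2\ge c\,\varepsilon_k^{3/2}. \tag{4.3}$$
We finish as in [2]. If $\varepsilon_k>0$, then
$$\varepsilon_k^{-1/2}-\varepsilon_{k-1}^{-1/2}\ge\varepsilon_k^{-1/2}\big(1-(1+c\sqrt{\varepsilon_k})^{-1/2}\big),$$
and the right-hand side is bounded below by a positive constant. Summing proves (i). Under (2.4), the last term in (4.3) can be replaced by $c\,\varepsilon_k$, which proves (ii).

For (iii), suppose that $\sum_k\sqrt{\varepsilon_k}<\infty$. Let $M_*=\lim M_k\succcurlyeq\gamma I$, and set
$$F_k=M_*^{-1/2}M_kG_k^{-1}M_*^{1/2},\qquad F=M_*^{1/2}(M_*+\Lambda_*)^{-1}M_*^{1/2}.$$
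By (2.3), (3.7), and (4.3), $F_k-F=O(\sqrt{\varepsilon_{k-1}})$ for large $k$. These differences are summable, and $\|F\|_2\le1$. We can therefore fix $a$ so large that, for all $b>a$,
$$\|F_{a+1}\cdots F_b-F^{b-a}\|_2\le\prod_{k>a}\big(1+\|F_k-F\|_2\big)-1\le\tfrac12.$$
For any unit vector with $F\boldsymbol v=\boldsymbol v$, equation (3.4) now gives
$$\|N_bM_*^{1/2}\boldsymbol v\|_2=\|N_aM_*^{1/2}F_{a+1}\cdots F_b\boldsymbol v\|_2\ge\tfrac12\sigma_a\sqrt\gamma.$$
The fixed space of $F$ has dimension $\ell-\operatorname{rank}(\Lambda_*)$, and $N_b^{\rm T}N_b\to S_*$. Thus $\operatorname{rank}(S_*)\ge\ell-\operatorname{rank}(\Lambda_*)$. Together with $S_*\Lambda_*=0$, this is (2.4). ∎

Every instance of (1.2) with $B\neq0$ can be made undersampled by a shift and $\ell$ additional zero rows. The shifted minimum is preserved under the sufficient condition for global optimality of Zhang, Qiu, and Du [17].

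**COROLLARY 4.4.** *Let $A$ be any symmetric matrix and let $B\ne0$. Suppose that (1.2) has a KKT point $X_*$ with $\Lambda(X_*)+\theta_1I\succcurlyeq0$. Apply Algorithm 3.1 to*
$$\widetilde A=\begin{bmatrix}A-\theta_1I&0\\0&0_{\ell\times\ell}\end{bmatrix},\qquad\widetilde B=\begin{bmatrix}B\\0\end{bmatrix},$$
*from a start whose last $\ell$ rows form a nonsingular matrix. Then the objective values converge to $f_*-\ell\theta_1$ with error $O(k^{-2})$ for large $k$. If $\Lambda(X_*)+\theta_1I\succ0$, the iterates converge R-linearly to $[X_*^{\rm T},0]^{\rm T}$.*

*Proof.* The padded data satisfy (U), and the start is admissible. The matrix $[X_*^{\rm T},0]^{\rm T}$ is a KKT point of the padded problem with multiplier $\Lambda(X_*)+\theta_1I$. By (2.1), it is a global minimizer of the padded problem, and $X_*$ is one of the original problem. If the multiplier is definite, then (2.4) holds, and (2.1) bounds the squared distance to this minimizer by a multiple of the objective error. Now apply Theorem 4.3. ∎

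## 5. Error bounds with explicit constants.

The constant $c_0$ in Theorem 4.3 comes from compactness and is not explicit. We now give two settings in which the constants are absolute.

### 5.1. The trust-region subproblem.

In this subsection $\ell=1$, $B=\boldsymbol b\ne0$, and (U) is not assumed. The sign condition on the start is of the kind used for gradient methods in [3, 4]. Those methods take cheaper steps, but their step sizes are limited by $\|A\|_2$.

**THEOREM 5.1.** *Let $A$ be symmetric, and let $\boldsymbol v$ be a unit eigenvector for $\theta_1$ with $\boldsymbol b^{\rm T}\boldsymbol v\le0$. If $\boldsymbol v^{\rm T}\boldsymbol x_0>0$, then the iterates of Algorithm 3.1 satisfy*
$$f(\boldsymbol x_k)-f_*\le\frac{15\,(\theta_1-f_*)}{k}\log\Big(1+\frac2{\boldsymbol v^{\rm T}\boldsymbol x_0}\Big),\qquad k\ge1.$$
*Here $\theta_1-f_*\le2\|\boldsymbol b\|_2$.*

*Proof.* The last assertion is clear. A shift of $A$ does not change the iterates, so assume that $\theta_1=0$. Let $\boldsymbol z$ be a global minimizer. By [14], $(A+\lambda I)\boldsymbol z=-\boldsymbol b$ for some $\lambda\ge0$. With $a_*=\boldsymbol z^{\rm T}A\boldsymbol z$ and $M_*=-\boldsymbol b^{\rm T}\boldsymbol z$, we thus have $a_*\le M_*$ and $|f_*|=2M_*-a_*$.

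Consider a step from $\boldsymbol x$ to $\boldsymbol y$ with $\boldsymbol v^{\rm T}\boldsymbol x>0$. Let $M,G,\Gamma$ be the scalars in (3.3), and put $a=\boldsymbol y^{\rm T}A\boldsymbol y=2M\Gamma-G$.

We first check that $G>0$. If $\boldsymbol b^{\rm T}\boldsymbol v<0$, then $\boldsymbol v^{\rm T}E(\boldsymbol x)\boldsymbol v<0$. If $\boldsymbol b^{\rm T}\boldsymbol v=0$, then $\boldsymbol v^{\rm T}E(\boldsymbol x)\boldsymbol v=0$ while $E(\boldsymbol x)\boldsymbol v\ne0$. In both cases $E(\boldsymbol x)$ has a negative eigenvalue. Since $a\ge0$ and $M\ge0$, it follows that $M>0$ and $0<\Gamma\le1$. Multiplying (3.3) by $\boldsymbol v^{\rm T}$ gives
$$G\,\boldsymbol v^{\rm T}\boldsymbol y\ge M\,\boldsymbol v^{\rm T}\boldsymbol x>0, \tag{5.1}$$
so the sign condition is preserved. Multiplying (3.3) by $\boldsymbol z^{\rm T}$ gives
$$\Phi:=M(1-\boldsymbol z^{\rm T}\boldsymbol x)-G(1-\boldsymbol z^{\rm T}\boldsymbol y)=M-G+\Gamma M_*-\boldsymbol z^{\rm T}A\boldsymbol y.$$

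Let $\delta=1-G/|f_*|$. Since $G=-g(\boldsymbol x)$, inequality (3.1) gives $\varepsilon(\boldsymbol y)/|f_*|\le\delta<1$. The estimate $\boldsymbol z^{\rm T}A\boldsymbol y\le a/(2\Gamma)+\Gamma a_*/2$ yields
$$\Phi\ge\frac G{2\Gamma}+\frac{\Gamma|f_*|}2-G\ge\sqrt{G|f_*|}-G\ge\frac{G\delta}2.$$
The estimate $\boldsymbol z^{\rm T}A\boldsymbol y\le a/(4\Gamma)+\Gamma a_*$ yields $\Phi\ge M/2-3G/4$. Use the first bound if $G\ge2M/5$, and the second otherwise. In both cases $\Phi\ge M\delta/5$.

Define $h(\boldsymbol x)=(1-\boldsymbol z^{\rm T}\boldsymbol x)/\boldsymbol v^{\rm T}\boldsymbol x\ge0$. By (5.1),
$$\boldsymbol v^{\rm T}\boldsymbol x\,\big(h(\boldsymbol x)-h(\boldsymbol y)\big)\ge\Phi/M\ge\delta/5.$$
Since $\boldsymbol v^{\rm T}\boldsymbol x\,(1+h(\boldsymbol x))\le3$, we conclude that
$$\log\frac{1+h(\boldsymbol x)}{1+h(\boldsymbol y)}\ge\frac{h(\boldsymbol x)-h(\boldsymbol y)}{1+h(\boldsymbol x)}\ge\frac{\varepsilon(\boldsymbol y)}{15|f_*|}.$$
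Sum over the first $k$ steps, and use $h(\boldsymbol x_0)\le2/\boldsymbol v^{\rm T}\boldsymbol x_0$ and the monotonicity of $\varepsilon_k$. ∎

By Proposition 3.3, the theorem also applies under (U) for any $\ell$ when $\operatorname{rank}(B)=1$ and the start is admissible, with $\sigma(X_0)$ in place of $\boldsymbol v^{\rm T}\boldsymbol x_0$. This covers undersampled OLSR with two classes.

### 5.2. A safeguarded SCF iteration.

The initial phase in Theorem 4.3 is spent waiting for $N_k$ to grow. If $\ell$ null vectors are available, this growth can be imposed in closed form. The use of the lowest eigenvectors of $A$ as a safeguard follows [5].

---

**Algorithm 5.1** The safeguarded SCF iteration.

Given $X_0\in\mathbb O^{n\times\ell}$ and $V\in\mathbb O^{n\times\ell}$ with columns in $\mathcal N$, obtain $X_1$ by one SCF step. For $k=2,3,\dots$, with $X=X_{k-1}$:

1. Compute $\Lambda(X)=\sum_i\nu_i\boldsymbol q_i\boldsymbol q_i^{\rm T}$ with orthonormal $\boldsymbol q_i$, and put $a_i=\boldsymbol q_i^{\rm T}X^{\rm T}AX\boldsymbol q_i$.
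2. Set $\alpha_i=1+\nu_i/a_i$ if $\nu_i<0$, and $\alpha_i=1$ otherwise.
3. Set $W=(I-VV^{\rm T})X\sum_i\alpha_i\boldsymbol q_i\boldsymbol q_i^{\rm T}$, and align $W+V(I-W^{\rm T}W)^{1/2}$ as in line 2 of Algorithm 3.1.
4. Let $X_k$ be either this matrix or an SCF successor of $X$, whichever has the smaller objective value.

---

Since $X$ is aligned, $a_i+\nu_i=\boldsymbol q_i^{\rm T}M(X)\boldsymbol q_i\ge0$. Thus $0\le\alpha_i\le1$, and line 3 produces a point of $\mathbb O^{n\times\ell}$.

**THEOREM 5.2.** *Assume (U). For every start, the iterates of Algorithm 5.1 satisfy*
$$f(X_k)-f_*\le\frac{206\,|f_*|}{k},\qquad k\ge1.$$
*For (1.1), the right-hand side is at most $206\|D\|_F^2/k$.*

*Proof.* By (3.1) and (3.2), $f(X_k)\le0$ for $k\ge1$. Fix $k\ge2$ and write
$$X=X_{k-1},\qquad \varepsilon=\varepsilon_{k-1},\qquad \delta=\varepsilon_{k-1}-\varepsilon_k,\qquad \mu=\sum_{\nu_i<0}|\nu_i|.$$
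Let $a=\operatorname{trace}(X^{\rm T}AX)=\sum_ia_i$. Lemma 2.1 gives $f_*\le f(X/2)=f(X)/2-a/4$, so $a\le4|f_*|$.

Line 3 lowers $f$ by at least $\sum_{\nu_i<0}\nu_i^2/a_i$. By the Cauchy–Schwarz inequality,
$$\delta\ge\frac{\mu^2}{4|f_*|}. \tag{5.2}$$

To estimate the SCF step, let $X_*$ be a global minimizer, and put $K=X^{\rm T}X_*$ and $H=X_*-XK$. For $t\ge0$, the matrix $Y=X+tH$ satisfies $X^{\rm T}Y=I$ and $\|Y\|_2^2\le1+t^2$. Since $g(X)$ is the sum of the negative eigenvalues of $E(X)$,
$$f(Y)=\operatorname{trace}(Y^{\rm T}E(X)Y)\ge(1+t^2)g(X)\ge g(X)-t^2|f_*|. \tag{5.3}$$
Convexity of $f$ and $\|K\|_2\le1$ give
$$2\langle AX+B,H\rangle=2\langle AX+B,X_*-X\rangle-2\operatorname{trace}(\Lambda(X)(I-K))\le-\varepsilon+4\mu.$$
By (2.2), $\operatorname{trace}(X_*^{\rm T}AX_*)=|f_*|-2\operatorname{trace}(\Lambda_*)\le|f_*|$. Hence
$$\operatorname{trace}(H^{\rm T}AH)\le\big(\sqrt{|f_*|}+\sqrt a\big)^2\le9|f_*|.$$
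Expanding $f(Y)$ in (5.3), we find
$$\delta\ge f(X)-g(X)\ge t(\varepsilon-4\mu)-10t^2|f_*|\qquad\text{for all }t\ge0.$$

It follows that $\varepsilon\le4\mu+\sqrt{40|f_*|\delta}$. With (5.2), this gives $\varepsilon^2\le(8+\sqrt{40})^2|f_*|\delta\le206|f_*|\delta$. Thus, unless $\varepsilon_k=0$,
$$\frac1{\varepsilon_k}-\frac1{\varepsilon_{k-1}}\ge\frac1{206|f_*|}.$$
Since $\varepsilon_1\le|f_*|$, the bound follows. For (1.1), $f_*+\|D\|_F^2\ge0$ gives the last assertion. ∎

## 6. Examples.

### 6.1. The condition on the start.

Let $C=[I_\ell,0]\in\mathbb R^{\ell\times2\ell}$ and $D=\frac34I$. Let the $i$th column of $X_0$ be $\cos t_i\,\boldsymbol e_i+\sin t_i\,\boldsymbol e_{\ell+i}$, with $\cos t_i=3/4$ for $i\ge2$ and $0\le t_1\le\pi/6$. The matrix $E(X_0)$ splits into $2\times2$ blocks, each with exactly one negative eigenvalue. The iteration then acts on the columns separately, and only the first column can move.

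If $t_1=0$, the first block is $\operatorname{diag}(-1/2,0)$. So $X_0$ is a fixed point with $\varepsilon(X_0)=1/16$, although $\operatorname{rank}(PX_0)=\ell-1$.

If $t_1>0$, then $\sigma_0=\sin t_1$. For the first column we have $M_k\le3/4$ and, by (3.1), $G_k\ge1/2$. By (3.4), its null space component after $k$ steps is at most $(3/2)^k\sigma_0$. As long as this is at most $1/2$, the error is at least $(\sqrt3/2-3/4)^2>1/100$. The logarithm in Theorem 4.3 is therefore necessary.

With $D=I$ instead, we have $S_*=\Lambda_*=0$. Hence case (iii) of Theorem 4.3 occurs for every $\ell$.

### 6.2. The dimension of the null space.

Let $n=\ell+1$ and
$$A=\operatorname{diag}(0,\dots,0,1,3),\qquad B=-(\tau\boldsymbol e_{n-1}+\boldsymbol e_n)\boldsymbol e_\ell^{\rm T}.$$
This is an instance of (1.1) with $\operatorname{rank}(C)=n-\ell+1$. Denote its objective by $f_\tau$, and let $\xi(X)$ be the $(n-1,\ell)$ entry of $X$. Then $f_\tau=f_0-2\tau\xi$.

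Let $\boldsymbol y$ be a unit normal to $\mathcal R(X)$, and put $s=(1-y_n^2)^{1/2}$. We have
$$f_0(X)\ge4-y_{n-1}^2-3y_n^2-2s\ge\tfrac12+2\big(s-\tfrac12\big)^2.$$
So $f_0$ has minimum $1/2$. It is attained exactly when the last column of $X$ is $\pm\frac{\sqrt3}2\boldsymbol e_{n-1}+\frac12\boldsymbol e_n$ and the other columns span $\ker A$. At such a point, for $\tau=0$, the nonzero eigenvalues of $E(X)$ are $1/2$ and $5/2$, and $\boldsymbol y$ is the eigenvector for $5/2$. Every SCF successor thus has the same range and the same last column.

The relation "is an SCF successor of" is preserved under limits in $X$ and $\tau$. By compactness, there is a $\tau_0>0$ such that, for $0\le\tau\le\tau_0$, the sign of $\xi$ is nonzero and preserved by SCF on the set $\{f_\tau\le1/2+\tau_0\}$. For $0<\tau<\tau_0/2$, the open set
$$\{X:\ f_\tau(X)<1/2+\tau_0,\ \xi(X)<0\}$$
is therefore nonempty and invariant. On it $f_\tau>1/2$, whereas $f_*\le1/2-\sqrt3\,\tau$. Thus, for every $\ell$, a null space of dimension $\ell-1$ allows SCF to fail from an open set of starts.

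### 6.3. The order $1/k$.

Fix $k\ge3$, and take
$$A=\operatorname{diag}(0,1/k,1),\qquad\boldsymbol b=-\tfrac12\boldsymbol e_3,\qquad\boldsymbol x_0=\big[\sqrt{3/8},\sqrt{3/8},\tfrac12\big]^{\rm T}.$$
Then $f_*=-1/4$ and $\varepsilon(\boldsymbol x)=x_2^2/k+(x_3-1/2)^2$. All iterates have $\varepsilon\le1/8$, so $G\ge1/8$ and $x_1^2+x_2^2\ge1/4$.

By (3.3), each step multiplies $x_2/x_1$ by $G/(G+1/k)\ge(1+8/k)^{-1}$. After $k$ steps this ratio is still at least $\exp(-8)$, and so $\varepsilon_k\ge\exp(-16)/(8k)$. The order $1/k$ in Theorem 5.1 cannot be improved uniformly in the data.

## 7. Conclusions.

For undersampled Procrustes problems, the SCF iteration of [16] reaches the global minimum from every admissible start. Its null space component obeys the exact recurrence (3.4), which drives the iterates away from nonoptimal fixed points. Strict complementarity then decides between linear convergence and the order $k^{-2}$.

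All results assume exact eigenvalue computations, and they do not cover the inexact and subspace-accelerated variants in [16]. We obtained explicit constants for the unmodified iteration only when $\operatorname{rank}(B)=1$. Whether a bound like that of Theorem 5.1 holds for higher rank without the safeguard remains open.
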